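# Thresholds Do Not Characterize Private Learnability under Distributional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which families of data distributions make every VC class learnable? For online learning, Blanchard, Shetty and Rakhlin showed that thresholds decide this question: a family under which thresholds are learnable is generalized smooth, and then every VC class is learnable. They proposed the same characterization for differential privacy, with a proof that applies to convex families. We show that for general families no condition can take the place of generalized smoothness in this equivalence. Under approximate privacy, we give an explicit family under which all classes of VC dimension one and all linear classifiers are learnable, while a class of VC dimension two is not learnable from any number of samples. This follows from a general equivalence: for suitable families, *finite* private sample complexity under the family is the same as *polynomial* private sample complexity in the distribution-free model. Under pure privacy we prove a complete hierarchy. For every $d$, there is an explicit family under which every class of VC dimension at most $d$ is learnable and some class of VC dimension $d+1$ is not.

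## 1 Introduction

Questions about all hypothesis classes are often decided by one simple example. For online prediction and for differential privacy [DMNS06], that example is the class of thresholds. Thresholds are easy to learn from i.i.d. data, yet a binary class fails to be learnable in either model exactly when it contains arbitrarily large threshold classes [ABL+22].

The usual way around this obstacle is to assume that the distribution of the instances belongs to a known family $\mathcal U$. Smoothed analysis [HRS20] is one such assumption, and general constraints are studied in [BK25]. Blanchard, Shetty and Rakhlin [BSR26] asked for the weakest assumption that makes every VC class learnable. In the online model they found that thresholds remain the only obstacle. Learnability of thresholds, learnability of all VC classes, and a structural condition called *generalized smoothness* are equivalent. They stated the same equivalence for private learning.

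The two models differ in one important respect. An online adversary can randomize among the members of $\mathcal U$, so the family may as well be convex. In private learning a single distribution generates the whole dataset, and common statistical models, such as Gaussians or product distributions, are not closed under mixtures. The private necessity statement [BSR26, Theorem 11] is derived from a result that assumes convexity [BSR26, Theorem 19]. The family of point masses shows that this assumption is needed (Section 3).

One might hope to repair the equivalence by weakening generalized smoothness. This leads to the following question.

> *Is there a condition on $\mathcal U$ that is necessary for privately learning thresholds and sufficient for privately learning every VC class? If not, is private learnability decided at some larger, fixed VC dimension?*

### 1.1 Our Contribution

We answer the first question negatively for both approximate and pure privacy, and the second negatively for pure privacy.

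For approximate privacy, we construct a family under which all classes of VC dimension one, and all linear classifiers over arbitrary finite-dimensional features, are privately learnable. Under the same family, a class of VC dimension two is not privately learnable (Theorem 6).

The reason is a general principle (Theorem 5). For every slowly varying function $B$ we define an explicit family $\mathcal U_B$ with the following property. All classes of VC dimension at most $d$ are privately learnable under $\mathcal U_B$ **if and only if** their distribution-free private sample complexity on $N$ points is polynomial in $B(N)$. Any characterization of privately learnable families must therefore encode the worst-case sample complexity of private learning up to a polynomial, which is an open problem [NST26]. In particular, if thresholds were a complete test, every VC class on $N$ points would be privately learnable from $\mathrm{poly}(\log^*N)$ samples. Stemmer and Tsfadia [ST26] recently refuted this bound, and we use their theorem as a black box. Their result separates two unbounded sample complexities. Ours separates a learnable problem from an unlearnable one under a single family.

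For pure privacy, no fixed VC dimension is a complete test (Theorem 13). Consider the distributions of a random polynomial of degree less than $2^d$ over a finite field, conditioned to pass through a given point. Under this family every class of VC dimension at most $d$ is learnable, and some class of dimension $d+1$ is not. Moreover, when all VC classes are learnable under a family, the sample complexity can still grow arbitrarily fast with the dimension (Corollary 14). Under generalized smoothness it grows linearly.

Our approximate-privacy proofs build on the connections between privacy, user-level privacy and replicability in [GKM21, ILPS22, BGH+23, KKMV23]. The new ingredient is a family in which a few rare records can simulate many typical ones. For pure privacy, the new ingredient is a bound on how many of the polynomial distributions can concentrate on the small sets of a class of VC dimension $d$ (Lemma 10).

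## 2 Preliminaries

All instance spaces $\mathcal X$ are countable. We identify classifiers $f:\mathcal X\to\{0,1\}$ with subsets of $\mathcal X$. Classes are nonempty, a *VC class* is one of finite VC dimension, and $\mathcal F|_Y$ is the restriction of $\mathcal F$ to $Y$. We write $\log x=\max\{1,\log_2x\}$, use $\log^{(k)}$ for its $k$-fold iterate, and use $\log^*$ for the usual iterated logarithm.

An algorithm $\mathcal A$ receives $m$ labeled records and returns an arbitrary classifier. It is $(\alpha,\beta)$-*private* if
$$\mathbb P[\mathcal A(S)\in E]\le e^\alpha\,\mathbb P[\mathcal A(S')\in E]+\beta$$
for every event $E$ and all datasets $S,S'$ that differ in one record.

Let $L_D(h)=\mathbb P_{(x,y)\sim D}[h(x)\ne y]$. The algorithm is $(\epsilon,\delta)$-*accurate* for $\mathcal F$ under $\mathcal U$ if, for every $D$ with marginal in $\mathcal U$,
$$\mathbb P_{S\sim D^m}\Big[L_D(\mathcal A(S))\le\inf_{f\in\mathcal F}L_D(f)+\epsilon\Big]\ge1-\delta .$$
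It is accurate *on realizable data* if this holds whenever the labels are given by some $f\in\mathcal F$.

**Definition 1 (Private learnability).** A class $\mathcal F$ is *privately learnable under $\mathcal U$* if for all $\epsilon,\delta\in(0,1)$ there is $C$ such that, for all $\alpha,\beta\in(0,1]$, some $(\alpha,\beta)$-private and $(\epsilon,\delta)$-accurate algorithm uses at most $C\ln(2/\beta)/\alpha$ samples. It is *purely privately learnable* if the same holds with $\beta=0$ and $C/\alpha$ samples.

This implies the learnability assumed in [BSR26, Theorem 11]. Our negative results rule out much weaker guarantees.

**Definition 2 (Generalized smoothness and thresholds [BSR26]).** A family $\mathcal U$ is *generalized smooth* if there are a distribution $\mu_0$ and a non-decreasing $\rho$ with $\lim_{z\to0}\rho(z)=0$ such that $\mu(A)\le\rho(\mu_0(A))$ for all $\mu\in\mathcal U$ and all $A$. A *generalized threshold class* consists of sets $\{x:x\preceq x_0\}$ for one total preorder $\preceq$. Its VC dimension is at most one.

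We use two standard facts.

- **(F1)** A class of VC dimension at most $d$ has at most $(n+1)^d$ patterns on $n$ points. Under any distribution $\mu$, a subset with pairwise distances $\mu(f\ne g)>\epsilon$ has size at most a constant $\Pi(d,\epsilon)$ [Hau95]. The class therefore contains an $\epsilon$-cover of at most that size. Taking the symmetric difference with a fixed set preserves VC dimension.
- **(F2)** Given a list of $K$ classifiers, the exponential mechanism is $(\alpha,0)$-private. With $O(\ln(2K/\delta)/(\alpha\epsilon^2))$ samples, it returns a classifier within $\epsilon$ of the best in the list with probability at least $1-\delta$ [KLN+11].

**Definition 3 (Distribution-free sample complexity).** For a class $\mathcal H$ on a finite set, $n_\eta(\mathcal H)$ is the least $n\ge1$ for which some $(1,\eta/n)$-private algorithm with $n$ samples is $(\eta,\eta)$-accurate on realizable data under all distributions. Let $n_\eta(\mathcal F,N)$ be its maximum over restrictions of $\mathcal F$ to at most $N$ points. Let $n_\eta(d,N)$ be its maximum over all classes of VC dimension at most $d$ on at most $N$ points.

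**Theorem 1 (Known bounds).**

1. [BNSV15, Yan25, BMNS19] *Suppose that $\mathcal F$ has VC dimension at most one, or consists of the linear classifiers $x\mapsto\mathbb 1[\langle w,\phi(x)\rangle\ge b]$ for an arbitrary map $\phi:\mathcal X\to\mathbb R^k$. Then $n_\eta(\mathcal F,N)\le2^{O(\log^*N)}$ for $N\ge2$, with a constant depending only on $\eta$ and $k$.*
2. [ST26, Theorem 1.2] *There are $c>0$ and arbitrarily large finite classes $\mathcal H$ of VC dimension two with the following property. If a $(1,n^{-1.1})$-private algorithm with $n$ samples is $(\frac1{10},\frac1{10})$-accurate on realizable data under all distributions, then $n\ge c\log^{(3)}|\mathcal H|$.*

The sample sizes in the papers cited for part 1 are polylogarithmic in $1/\beta$, which permits the choice $\beta=\eta/n$.

## 3 Private Learnability and Generalized Smoothness

Let $\mathcal U$ be the family of point masses on $\mathbb N$. It is not generalized smooth, because $\mu_0(\{x\})\to0$ for every distribution $\mu_0$. Under a point mass, however, one of the two constant classifiers is optimal. By (F2), every class is purely privately learnable under $\mathcal U$. Private density estimation [AAB+26] supplies less degenerate examples for approximate privacy.

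Without convexity, generalized smoothness does characterize a more restrictive notion. A learner is *proper* if its output always lies in $\mathcal F$.

**Proposition 2.** *If $\mathcal U$ is generalized smooth, every VC class is purely privately learnable by proper learners. Otherwise, some generalized threshold class is not.*

**Proof.** The first claim follows as in [BSR26, Theorem 12]. If $\rho(\sigma)\le\epsilon$, a $\sigma$-cover of $\mathcal F$ under $\mu_0$ is an $\epsilon$-cover under every $\mu\in\mathcal U$, and (F2) applies.

If $\mathcal U$ is not generalized smooth, there are $\epsilon>0$, disjoint sets $A_1,A_2,\dots$ and $\mu_i\in\mathcal U$ with $\mu_i(A_i)>\epsilon$ [BSR26, Lemma 2 and the proof of Lemma 1]. Put $f_i=A_1\cup\dots\cup A_i$. On data from $(\mu_i,f_i)$, a proper $(\epsilon,\frac12)$-accurate learner returns some $f_j$ with $j\ge i$ with probability at least $\frac12$. If it is $(\alpha,0)$-private and uses $m$ samples, it does so on any one fixed dataset with probability at least $e^{-\alpha m}/2$. This cannot hold for every $i$. ∎

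From now on learners may be improper, as in the definition used by [BSR26].

## 4 Approximate Privacy

In the following family, each record is a bag of i.i.d. items and the number of items is heavy-tailed. One can think of users who contribute very different amounts of data.

**Definition 4 (Bag family).** Let $B$ map integers $N\ge2$ to integers $B(N)\ge2$. A *bag of level $j\ge0$* is an element of $\mathcal X_{N,j}=\{N\}\times[N]^{B(N)^j}$, and $\mathcal X$ is the union of all these sets. For a distribution $\theta$ on $[N]$, let $\mu_\theta$ choose level $j$ with probability $2^{-j-1}$ and fill the bag with independent draws from $\theta$. The family $\mathcal U_B$ consists of all $\mu_\theta$, over all $N$.

We identify $\mathcal X_{N,0}$ with $[N]$ and write $Y_{N,J}=\bigcup_{j\le J}\mathcal X_{N,j}$. Note that
$$|Y_{N,J}|\le2N^{B(N)^J}\le N^{B(N)^{J+1}}.\tag{1}$$

The first lemma says that a sample complexity polynomial in $B(N)$ becomes a constant under $\mathcal U_B$.

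**Lemma 3.** *Let $\mathcal F$ be a VC class on $\mathcal X$. Suppose that for all $\eta$ and $J$ there is $a$ such that $n_\eta(\mathcal F|_{Y_{N,J}})\le B(N)^a$ for all $N$. Then $\mathcal F$ is privately learnable under $\mathcal U_B$.*

The classifiers may depend on the whole bag, so long bags make the problem harder as well as more informative. The learner resolves this by giving up on the levels above $J$, which have small mass. A bag of level $J+b$ occurs with constant probability and can be cut into $B(N)^b$ independent bags of the lower levels. These suffice to compute a small cover of $\mathcal F$. We arrange that most long bags compute exactly the same cover, which can then be released privately.

Conversely, the bags give no more than a polynomial advantage.

**Lemma 4.** *Let every member of $\mathcal F$ vanish on all bags of positive level. Suppose that a $(1,\beta_0)$-private algorithm with $m$ samples is $(\epsilon,\delta)$-accurate for $\mathcal F$ on realizable data under $\mathcal U_B$. Then for every $\gamma\in(0,1)$ there is $a$ such that the following holds for all $N$ and all $\beta\in(0,1]$. The class $\mathcal F|_{\mathcal X_{N,0}}$ has a $(1,\beta)$-private algorithm with at most $B(N)^a\ln(2/\beta)$ samples that is $(2\epsilon,\ \delta+32m\beta_0+\gamma)$-accurate on realizable data under all distributions.*

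Both lemmas are proved in Section 4.1. To combine them we need two more notions.

Call $B$ *slowly varying* if for every $J$ there is $a$ such that $B(N^{B(N)^J})\le B(N)^a$ for all $N$. Each function
$$B_k(N)=\max\{2,\lceil\log^{(k)}N\rceil\}$$
is slowly varying. Indeed, $N'=N^{B_k(N)^J}$ satisfies $\log N'\le(2\log N)^{J+1}$, and it remains to take $k-1$ further logarithms. The same estimate shows that $\max\{2,\log^*N\}$ is slowly varying.

Next, given classes $\mathcal H_N$ on $[N]$, fix some $h_N\in\mathcal H_N$ for each $N$. Their *sum* consists of the classifiers that vanish on positive levels, restrict to a member of $\mathcal H_N$ on each $\mathcal X_{N,0}$, and differ from $h_N$ for at most one $N$. A shattered set lies inside a single $\mathcal X_{N,0}$, so the sum has VC dimension $\sup_N\mathrm{VC}(\mathcal H_N)$.

**Theorem 5.** *Let $B$ be slowly varying and let $d\ge1$. The following are equivalent.*

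1. *Every class of VC dimension at most $d$ is privately learnable under $\mathcal U_B$.*
2. *For every $\eta\in(0,1)$ there is $a$ such that $n_\eta(d,N)\le B(N)^a$ for all $N\ge2$.*

**Proof.** **(2) ⇒ (1).** By the size bound (1) and slow variation, every class of VC dimension at most $d$ satisfies the hypothesis of Lemma 3.

**(1) ⇒ (2).** Fix $\eta$. Duplicating a point does not decrease $n_\eta$, so some class $\mathcal H_N$ on $[N]$ attains $n_\eta(d,N)$. The sum of these classes is privately learnable. Take a $(1,\beta_0)$-private and $(\eta/2,\eta/3)$-accurate learner for it. Its sample size is $m\le C\ln(2/\beta_0)$, so we may choose $\beta_0$ with $32m\beta_0\le\eta/3$.

Lemma 4 with $\gamma=\eta/3$ gives $(1,\beta)$-private and $(\eta,\eta)$-accurate learners for $\mathcal H_N$ with at most $B(N)^a\ln(2/\beta)$ samples. For a large enough integer $a'$, independent of $N$, the number $n=B(N)^{a'}$ satisfies $n\ge B(N)^a\ln(2n/\eta)$. Taking $\beta=\eta/n$ and ignoring surplus samples gives $n_\eta(\mathcal H_N)\le n$. ∎

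We now obtain the separation.

**Theorem 6.** *The family $\mathcal U=\mathcal U_{B_4}$ has the following properties.*

1. *Every VC class with $n_\eta(\mathcal F,N)\le B_4(N)^{O(1)}$ for each $\eta$ is privately learnable under $\mathcal U$. This includes all generalized threshold classes, all classes of VC dimension one, and the linear classifiers over any map $\phi:\mathcal X\to\mathbb R^k$.*
2. *There is a class of VC dimension two such that, for every $m$, no $(1,10^{-3}/m)$-private algorithm with $m$ samples is $(\frac1{20},\frac1{32})$-accurate under $\mathcal U$, even on realizable data.*

**Proof.** Part 1 follows from the size bound (1), slow variation and Lemma 3. The listed classes qualify by Theorem 1, since $2^{\log^*N}=O(B_4(N))$.

For part 2, take a class $\mathcal H$ from Theorem 1(2) and merge points that no member of $\mathcal H$ distinguishes. A learner for the merged class gives a learner for $\mathcal H$, so the lower bound persists. The dual class has VC dimension at most $7$ [Ass83]. By (F1), the number $N$ of remaining points satisfies $N\le(|\mathcal H|+1)^7$ and $|\mathcal H|\le(N+1)^2$. For infinitely many $N$ we thus have a class $\mathcal H_N$ on $[N]$, of VC dimension two, with lower bound $\Omega(\log^{(3)}N)$. For the other $N$, let $\mathcal H_N$ be a singleton. Let $\mathcal F$ be the sum of these classes.

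Suppose that $\mathcal F$ had a learner as in the statement. Apply Lemma 4 with $\gamma=\frac1{32}$. Since $\frac1{32}+0.032+\frac1{32}<\frac1{10}$, each $\mathcal H_N$ has $(1,\beta)$-private and $(\frac1{10},\frac1{10})$-accurate learners with at most $B_4(N)^a\ln(2/\beta)$ samples. As in the previous proof, we can take $n=B_4(N)^{a'}$ and $\beta=n^{-1.1}$ for a constant $a'$. Then $n=o(\log^{(3)}N)$, a contradiction. ∎

The argument applies to any proposed test. Suppose that private learnability of certain VC classes under a family always implied that of all VC classes. If the test classes obey a bound $B(N)^{O(1)}$ for a slowly varying $B$, then by Lemma 3 and Theorem 5 so do all VC classes. For thresholds one can take $B(N)=\max\{2,\log^*N\}$ [KLM+20].

### 4.1 Replicable Covers

We use the following form of replicability [ILPS22].

**Definition 5 (Replication).** A *seeded procedure* $R(S,\omega)$ receives $n$ records and an independent random seed $\omega$, and may use further coins. It *replicates* a function $w(\omega)$ under a distribution $P$ *with error $\gamma$* if $\mathbb P_{S\sim P^n,\,\omega}[R(S,\omega)\ne w(\omega)]\le\gamma$.

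The next two lemmas are versions of known conversions [GKM21, BGH+23, KKMV23]. Appendix A proves them with the parameters we need.

**Lemma 7.** *Let $\mathcal A$ be $(1,\beta)$-private on $n$ records, with finite input and output sets, and let $\gamma\in(0,1]$. There is a seeded procedure on $n\lceil16n/\gamma^2\rceil$ records, deterministic given its seed, with the following property. Under every $P$ it replicates, with error $2\gamma+8n\beta$, a function $w_P(\omega)$ that has the law of $\mathcal A(S)$ for $S\sim P^n$.*

**Lemma 8.** *Let $R$ be a seeded procedure on $n$ records with countable range, and let $\alpha,\beta\in(0,1]$. There is an $(\alpha,\beta)$-private algorithm on at most $24n\ln(2/\beta)/\alpha$ records that draws a seed $\omega$ and has the following property. Whenever $R$ replicates $w$ under $P$ with error $\gamma$, the algorithm, run on data from $P$, returns $w(\omega)$ with probability at least $1-4\gamma$.*

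The bags cut out of a long bag have no labels. We therefore need to turn a private learner into a procedure that replicates a cover from unlabeled data. The size of this cover must not depend on the learner's sample size.

**Lemma 9.** *For all $d$ and $\eta\in(0,\frac14]$ there is an integer $b_0$ such that the following holds. Let $\mathcal H$ have VC dimension at most $d$ on a finite set. There is a seeded procedure on at most $(2n_\eta(\mathcal H))^{b_0}$ unlabeled points that, under every distribution $\nu$, replicates with error $3\eta$ a list of classifiers $\Lambda_\nu(\omega)$ such that:*

- *$|\Lambda_\nu(\omega)|\le\Pi(d,\eta)$;*
- *for each $f\in\mathcal H$, with probability at least $1-21\eta$, some $h\in\Lambda_\nu(\omega)$ has $\nu(h\ne f)\le7\eta$.*

The procedure runs the learner on all labelings of a sample, keeps the frequent outputs, and thins them to a packing. The proof is in Appendix A.

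**Proof of Lemma 3.** Fix $\epsilon,\delta$ and put $\eta=\min\{\epsilon,\delta\}/40$ and $d=\mathrm{VC}(\mathcal F)$. Choose $J$ with $2^{-J-1}\le\eta$. Let $\nu_\theta$ be $\mu_\theta$ conditioned on $Y_{N,J}$, a set of mass at least $1-\eta$.

Let $R_N$ be the procedure of Lemma 9 for $\mathcal F|_{Y_{N,J}}$. By hypothesis, and since $B(N)\ge2$, there is an integer $b$ such that $R_N$ uses at most $B(N)^b$ points for every $N$.

Define a procedure $R$ on $\lceil2^{J+b}\ln(1/\eta)\rceil$ bags, whose seed consists of the seeds of all the $R_N$.

1. Take the first bag of level at least $J+b$ and read off its $N$. If there is none, return the empty list.
2. Cut $B(N)^b$ disjoint pieces of length $B(N)^J$ out of this bag.
3. Shorten each piece to length $B(N)^j$, where $j\le J$ is drawn independently with probability proportional to $2^{-j}$.
4. Run $R_N$ on the resulting bags and extend the returned classifiers by zero.

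Under $\mu_\theta$, step 1 fails with probability at most $\eta$. Given that it succeeds, step 3 produces independent draws from $\nu_\theta$. Hence $R$ replicates $\Lambda_{\nu_\theta}$ with error $4\eta$.

The learner applies Lemma 8 to $R$ and then applies (F2) to the released list on fresh records, with accuracy and confidence parameters $\eta$. It returns the zero classifier unless a list of size between $1$ and $\Pi(d,\eta)$ was released. The two stages use disjoint records, so the learner is $(\alpha,\beta)$-private. It uses at most $C\ln(2/\beta)/\alpha$ records, where $C$ depends only on $d,\eta,J,b$.

Let $D$ have marginal $\mu_\theta$, and fix $f\in\mathcal F$ with $L_D(f)\le\inf_{\mathcal F}L_D+\eta$. With probability at least $1-16\eta-21\eta$, the released list is $\Lambda_{\nu_\theta}$ and contains some $h$ with $\nu_\theta(h\ne f)\le7\eta$. Then $\mu_\theta(h\ne f)\le8\eta$. After selection, the excess error is at most $10\eta\le\epsilon$, except with probability $38\eta\le\delta$. ∎

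**Proof of Lemma 4.** Let $\mathcal A$ be the given learner and choose $J$ with $m2^{-J-1}\le\gamma/2$. Fix $N$, and call a sequence of $B(N)^J$ labeled items of $[N]$ a *chunk*.

Define $\mathcal A^*$ on $m$ chunks as follows. It draws $m$ independent levels as in Definition 4 and returns zero if one exceeds $J$. Otherwise it forms a bag of the chosen level from the first items of each chunk. A bag of level zero keeps the label of its item, and all other bags get label $0$. It then runs $\mathcal A$ and restricts the output to $\mathcal X_{N,0}$.

The algorithm $\mathcal A^*$ is $(1,\beta_0)$-private with respect to changing a chunk. Suppose that the items are drawn from $\theta$ and labeled by $f\in\mathcal F$. The input to $\mathcal A$ can be coupled with $m$ draws from $\mu_\theta$ labeled by $f$, so that they agree except with probability $\gamma/2$. Level zero has mass $\frac12$. Hence $\mathcal A^*$ has error at most $2\epsilon$ under $\theta$, except with probability $\delta+\gamma/2$.

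Treating chunks as records, apply Lemma 7 to $\mathcal A^*$ with parameter $\gamma/16$, and then Lemma 8 with $\alpha=1$. The failure probability grows by at most $4(\gamma/8+8m\beta_0)$. The resulting algorithm is $(1,\beta)$-private with respect to chunks, and so also with respect to items. It uses at most $C(m,\gamma)B(N)^J\ln(2/\beta)$ items. Since $B(N)\ge2$, the constant can be absorbed into the exponent. ∎

## 5 Pure Privacy

For pure privacy we can separate every pair of consecutive VC dimensions.

**Definition 6 (Polynomial families).** For a prime power $q$ and $r\ge2$, let $\mathcal P_{q,r}$ be the set of polynomials over $\mathbb F_q$ of degree less than $r$, and let $\lambda$ be the uniform distribution on it. For $i=(a,b)\in\mathbb F_q^2$, let
$$E_i=\{x\in\mathcal P_{q,r}:x(a)=b\},$$
and let $\mu_i$ be uniform on $E_i$. Put $\mathcal V_{q,r}=\{\mu_i:i\in\mathbb F_q^2\}$.

Unions of these families are taken on the disjoint union of their spaces, which we call *blocks*. Under $\lambda$, the values at up to $r$ distinct abscissas are independent and uniform. In particular, $\lambda(E_i)=1/q$ and $\mu_i(E_j)\le1/q$ for $j\ne i$.

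The main step shows that a class of low VC dimension can detect the concentration of only $O(q)$ of the $q^2$ distributions $\mu_i$.

**Lemma 10.** *For all $d\ge1$ and $\epsilon\in(0,1]$ there are $\sigma>0$ and $K$ such that the following holds for all $q$ and all $r\ge2^d$. Let $\mathcal G$ be a class on $\mathcal P_{q,r}$ of VC dimension at most $d$, with $\lambda(g)\le\sigma$ for all $g\in\mathcal G$. Then at most $Kq$ indices $i$ satisfy $\mu_i(g)>\epsilon$ for some $g\in\mathcal G$.*

To shatter $d+1$ points, each point must lie in $2^d$ prescribed sets. This is the number of conditions that interpolation can impose. We therefore choose the sets first, at random, and find the points by interpolation.

**Proof.** Put $k=2^d$ and
$$\zeta=(\epsilon/2)^{k2^k},\qquad\sigma=\frac{\zeta}{4(d+1)k},\qquad\xi(t)=(k+1)t^{-1/3}+k^2/t .$$
Choose $K\ge2k/\epsilon$ with $\xi(K)\le\sigma$. Let $I$ be the set of indices in the statement, and suppose that $|I|=tq$ with $t>K$. For each $i\in I$ fix $g_i\in\mathcal G$ with $\mu_i(g_i)>\epsilon$.

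For $\mathbf i=(i_1,\dots,i_k)\in I^k$ with distinct abscissas, let $X(\mathbf i)$ be a uniformly random polynomial through these $k$ points. For other tuples let $X(\mathbf i)=\bot$, a symbol that belongs to no set. Define
$$u(x)=|\{i\in I:x\in E_i\}|,\qquad v(x)=|\{i\in I:x\in E_i\cap g_i\}|,$$
and write $(z)_k=z(z-1)\cdots(z-k+1)$. Distinct points on the graph of $x$ have distinct abscissas. For uniform $\mathbf i\in I^k$ we therefore have
$$\mathbb P[X(\mathbf i)=x]=\frac{(u(x))_k}{|I|^k}\,q^k\lambda(x)=\frac{(u(x))_k}{t^k}\,\lambda(x).\tag{2}$$

*The interpolant is nearly uniform.* Under $\lambda$, the variable $u(x)=\sum_a\mathbb 1[(a,x(a))\in I]$ is a sum of pairwise independent indicators with mean $t$. By Chebyshev's inequality, $u(x)\ge t-t^{2/3}$ outside a set of $\lambda$-measure at most $t^{-1/3}$. For such $x$, the ratio $(u(x))_k/t^k$ is at least $1-k(t^{-1/3}+k/t)$. Applying (2) to the complement of $g$ gives
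$$\mathbb P[X(\mathbf i)\in g]\le\lambda(g)+\xi(t)\le2\sigma\qquad\text{for every }g\in\mathcal G.\tag{3}$$

*The interpolant often lies in its own sets.* Let $W(\mathbf i)$ be the probability, given $\mathbf i$, that $X(\mathbf i)\in g_{i_1}\cap\dots\cap g_{i_k}$. The count behind (2) gives $\mathbb EW=\mathbb E_\lambda[(v(x))_k]/t^k$. Also,
$$\mathbb E_\lambda v=\sum_{i\in I}\mu_i(g_i)/q\ge\epsilon t .$$
For integers $z\ge0$ we have $(z)_k\ge(z-k)_+^k$, and the right side is convex. Jensen's inequality gives $\mathbb EW\ge(\epsilon-k/t)^k\ge(\epsilon/2)^k$.

Let $i_1^0,i_1^1,\dots,i_k^0,i_k^1$ be independent and uniform in $I$. Applying Cauchy–Schwarz once in each coordinate, as in Erdős's box theorem [Erd64], gives
$$\mathbb E\prod_{e\in\{0,1\}^k}W(i_1^{e_1},\dots,i_k^{e_k})\ge(\mathbb EW)^{2^k}\ge\zeta.\tag{4}$$

*A shattered set.* The $2k$ subsets $T$ of $\{0,\dots,d\}$ form $k$ complementary pairs. Assign $i_l^0$ and $i_l^1$ to the two members of the $l$-th pair, and write $i_T$ for the index assigned to $T$. Each $s\in\{0,\dots,d\}$ lies in exactly one member of every pair. Hence $\mathbf i^{(s)}=(i_T)_{T\ni s}$ is one of the tuples in (4), and different $s$ correspond to different $e$.

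Given the indices, draw $x_s=X(\mathbf i^{(s)})$ independently for each $s$. Since $W\le1$, inequality (4) shows that, with probability at least $\zeta$,
$$x_s\in g_{i_T}\quad\text{whenever }s\in T.$$
If $s\notin T$, then $i_T$ is independent of $x_s$, so $\mathbb P[x_s\in g_{i_T}]\le2\sigma$ by (3). There are $(d+1)k$ such pairs $(s,T)$, and $2\sigma(d+1)k=\zeta/2$.

With positive probability, then, $x_s\in g_{i_T}$ holds exactly when $s\in T$. In that case $\mathcal G$ shatters $x_0,\dots,x_d$, a contradiction. ∎

The few remaining distributions split into a bounded number of groups with almost disjoint supports. Within a group, one improper classifier can serve all of them at once. This gives an improper analogue of the uniform covers of [BSR26].

**Lemma 11.** *For all $d\ge1$ and $\epsilon\in(0,1]$ there is $K'$ such that the following holds for all $q$ and all $r\ge2^d$. For every class $\mathcal F$ on $\mathcal P_{q,r}$ of VC dimension at most $d$, there is a list of $K'$ classifiers that contains, for each $i$ and each $f\in\mathcal F$, some $h$ with $\mu_i(h\ne f)\le2\epsilon$.*

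One more dimension is enough for hardness. The proof is a packing argument [BBKN14]. Lines over finite fields were used for a related lower bound in [FX15].

**Lemma 12.** *For $d\ge1$ and $q\ge128$ there is a class on $\mathcal P_{q,2^d}$ with the following properties.*

- *Any two distinct points lie together in fewer than $2^d$ of its members.*
- *Every $(\alpha,0)$-private algorithm that is $(\frac14,\frac12)$-accurate on realizable data under $\mathcal V_{q,2^d}$ uses at least $\ln(q/32)/\alpha$ samples.*

Both lemmas are proved in Appendix B.

**Theorem 13.** *Let $d\ge1$ and $\mathcal V_d=\bigcup_q\mathcal V_{q,2^d}$.*

1. *Every class of VC dimension at most $d$ is purely privately learnable under $\mathcal V_d$.*
2. *Some class of VC dimension $d+1$ has no $(\alpha,0)$-private algorithm that is $(\frac14,\frac12)$-accurate on realizable data under $\mathcal V_d$, for any $\alpha$ and any sample size.*
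3. *Every VC class is privately learnable under $\mathcal V_d$ with approximate privacy.*

**Proof.** For part 1, apply Lemma 11 on each block. Let the $l$-th global classifier agree on every block with the $l$-th classifier of that block's list. This is one finite list that approximates every $f$ to within $2\epsilon$ under every $\mu\in\mathcal V_d$, so (F2) applies.

For part 2, take the union of the classes of Lemma 12 over $q\ge128$, with each member extended by zero. If $d+2$ points were shattered, two of them would lie together in at least $2^d$ members, which is impossible. The sample size would have to be at least $\ln(q/32)/\alpha$ for every $q$, so no learner exists. By part 1, the VC dimension is exactly $d+1$.

For part 3, the graphs of $s\ge2$ independent draws from $\mu_i$ all contain the point $i$. They have a second common point with probability at most $q\cdot q^{1-s}\le2^{2-s}$. Lemma 8 therefore releases $(q,i)$ privately with probability at least $1-2^{4-s}$. Now apply (F2) to a cover of the class under $\mu_i$. ∎

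**Corollary 14.** *For every function $\psi:\mathbb N\to\mathbb N$ there is a family under which every VC class is purely privately learnable, but for each $d\ge1$ some class of VC dimension at most $d+1$ requires $\psi(d)/\alpha$ samples at accuracy $(\frac14,\frac12)$.*

**Proof.** Take $\bigcup_d\mathcal V_{q_d,2^d}$, where $q_d\ge128$ and $\ln(q_d/32)\ge\psi(d)$. Lemma 12 gives the lower bounds. For a class of VC dimension at most $d$, Lemma 11 applies on every block with index at least $d$. The other blocks form a finite set, on which we list all classifiers. Combine the lists as in the proof of Theorem 13. ∎

## 6 Discussion

For convex families, the results of [BSR26] identify online learnability with both forms of private learnability, and thresholds decide all three. For general families these notions separate, and thresholds decide only the online one. Pure private learnability can break down at any prescribed VC dimension. Approximate private learnability is sensitive to distribution-free sample complexity, up to a polynomial.

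We have not settled whether the approximate-privacy hierarchy continues beyond dimension two. Theorem 5 shows what a collapse would require. If dimension two were a complete test, every bound $B(N)^{O(1)}$ for dimension two, with $B$ slowly varying, would extend to all finite dimensions. A concrete case is the family $\mathcal U_{B_2}$. Every VC class is privately learnable under it if and only if every VC class on $N$ points is privately learnable from $\mathrm{poly}(\log\log N)$ samples.

## A Proofs from Section 4

We first convert privacy into replication. As in [RRST16], we reveal the records one at a time.

**Proof of Lemma 7.** Put $M=\lceil16n/\gamma^2\rceil$ and arrange $nM$ records in $n$ rows of length $M$. Let $Q_S$ be the law of the output of $\mathcal A$ when it is run on one uniformly chosen record from each row.

Suppose that $S$ and $S'$ differ in the first entry of some row, and fix an event $E$. Let $p_l$ be the probability of $E$ under $S'$ given that entry $l$ of that row is chosen. Let $\tilde p_1$ be the corresponding probability under $S$ for the first entry. Privacy gives $\tilde p_1\le e\min_lp_l+\beta$. Since $\min_lp_l$ is at most both $p_1$ and $Q_{S'}(E)$,
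$$Q_S(E)-Q_{S'}(E)=\frac{\tilde p_1-p_1}{M}\le c\,Q_{S'}(E)+\frac\beta M,\qquad c=\frac{e-1}{M}.\tag{5}$$

Now let $S\sim P^{nM}$, and let $P_i$ be the conditional expectation of $Q_S$ given the first $i$ records. Then $(P_i)$ is a martingale, $P_{nM}=Q_S$, and $P_0$ is the law of $\mathcal A$ on $n$ draws from $P$. By averaging, inequality (5) holds between $P_i$ and $P_{i-1}$ in both directions.

For each output $w$, let $U_i(w)$ be $P_i(w)-P_{i-1}(w)$ clipped to $[-cP_{i-1}(w),cP_{i-1}(w)]$, and let $V_i(w)$ be the remainder. Using $1-c\le1/(1+c)$, we get
$$\sum_w|V_i(w)|=\sum_w\big(P_i(w)-(1+c)P_{i-1}(w)\big)_++\sum_w\big((1-c)P_{i-1}(w)-P_i(w)\big)_+\le\frac{2\beta}M .$$

Fix $w$. Let $\tau$ be the first $i$ with $P_i(w)>2P_0(w)$, or $nM$ if there is none. In either case,
$$(P_0(w)-P_{nM}(w))_+\le|P_\tau(w)-P_0(w)|.$$
Write $\mathbb E_{i-1}$ for the expectation given the first $i-1$ records. Then
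$$P_\tau(w)-P_0(w)=\sum_{i\le\tau}\big(U_i(w)-\mathbb E_{i-1}U_i(w)\big)+\sum_{i\le\tau}\big(V_i(w)-\mathbb E_{i-1}V_i(w)\big).$$
For $i\le\tau$ we have $|U_i(w)|\le2cP_0(w)$. The first sum is a stopped martingale, so its second moment is at most $nM(2cP_0(w))^2$. The second sum has expected absolute value at most $2\sum_i\mathbb E|V_i(w)|$. Summing over $w$ gives
$$\mathbb E\,\mathrm{TV}(Q_S,P_0)\le2c\sqrt{nM}+4n\beta\le\gamma+4n\beta .$$

Finally, correlated sampling [Hol07] provides a map $\mathrm{CS}(Q,\omega)$, defined for all distributions $Q$ on a finite set, such that $\mathrm{CS}(Q,\omega)\sim Q$ and
$$\mathbb P_\omega[\mathrm{CS}(Q,\omega)\ne\mathrm{CS}(Q',\omega)]\le2\,\mathrm{TV}(Q,Q').$$
Take $R(S,\omega)=\mathrm{CS}(Q_S,\omega)$ and $w_P(\omega)=\mathrm{CS}(P_0,\omega)$. ∎

The converse uses the stability-based release of a majority value [DL09].

**Proof of Lemma 8.** Put $u=1+\lceil\ln(1/\beta)/\alpha\rceil\le3\ln(2/\beta)/\alpha$, and define
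$$p_s=0\ \ (s\le0),\qquad p_s=\tfrac12e^{-\alpha(u-s)}\ \ (1\le s\le u),\qquad p_s=1-p_{2u-s}\ \ (s>u).$$
Run $R$ with one common seed on $8u$ disjoint groups of records. If the most frequent value occurs $4u+s$ times, return it with probability $p_s$. Otherwise return $\bot$.

For privacy, fix the seed and the coins of $R$. Changing a record changes at most one of the $8u$ values. If no value occurs more than $4u$ times on either input, both outputs are $\bot$. Otherwise the same value is the only possible output other than $\bot$ on both inputs. It is returned with probabilities $p_s$ and $p_{s'}$, where $|s-s'|\le1$.

The pairs $(p_0,p_1)$ and $(p_{2u-1},p_{2u})$ differ by $p_1\le\beta$. For $1\le s<u$ we have $p_s\le p_{s+1}\le\frac12$, so
$$\frac{1-p_s}{1-p_{s+1}}\le\frac{p_{s+1}}{p_s}=e^\alpha .$$
The range $u\le s<2u-1$ is symmetric. This proves privacy.

By Markov's inequality, with probability at least $1-4\gamma$ at least $6u$ groups return $w(\omega)$. That value is then released with certainty. ∎

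The next proof combines the enumeration of labelings [ABM19, HKLM22] with random thresholding [ILPS22].

**Proof of Lemma 9.** Let $n=n_\eta(\mathcal H)$. Apply Lemma 7 with $\gamma=\eta$ to a learner attaining it. We obtain a procedure $R$ on $n_1=n\lceil16n/\eta^2\rceil$ labeled points, with seed $\omega_0$.

Fix $\nu$. For each $f\in\mathcal H$, on data from $\nu$ labeled by $f$, the procedure replicates some $h_f(\omega_0)$ with error $10\eta$. Moreover, $\nu(h_f\ne f)\le\eta$ with probability at least $1-\eta$.

For an unlabeled sample $S$ of size $n_1$, let $G(S,\omega_0)$ be the set of outputs of $R$ over all labelings of $S$ by $\mathcal H$. By (F1), it has at most $\ell=(n_1+1)^d$ elements. Define
$$\varphi(h)=\mathbb P_{S\sim\nu^{n_1}}[h\in G(S,\omega_0)],\qquad\Delta(h)=\min_{f\in\mathcal H}\nu(h\ne f).$$
Then $\sum_h\varphi(h)\le\ell$. By Markov's inequality, $\varphi(h_f)\ge\frac12$ with probability at least $1-20\eta$ over $\omega_0$.

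*The list.* The seed is $\omega=(\omega_0,\tau)$, with $\tau$ independent and uniform on $[1,2]$. Let
$$H=\{h:\varphi(h)\ge\tau/4,\ \Delta(h)\le\tau\eta\}.$$
Go through $H$ in a fixed order, keeping each classifier whose distance under $\nu$ from all those already kept exceeds $3\tau\eta$. The result is $\Lambda_\nu(\omega)$.

Replacing each kept classifier by a nearest member of $\mathcal H$ gives a set with pairwise distances greater than $\tau\eta\ge\eta$. Hence $|\Lambda_\nu|\le\Pi(d,\eta)$. For each $f$, with probability at least $1-21\eta$ we have both $\varphi(h_f)\ge\frac12$ and $\nu(h_f\ne f)\le\eta$. Then $h_f\in H$, and some kept classifier is within $6\eta+\eta$ of $f$.

*The procedure.* It performs the same construction with estimates. It estimates $\varphi$ by the empirical frequencies $\hat\varphi$ over $T$ independent samples of size $n_1$, and it estimates $\nu$ by the empirical distribution of $T$ further points. Put
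$$\kappa=\frac{\eta^2}{160\ell^2},\qquad T=\Big\lceil\frac{C(d+1)\ell}{\eta\kappa^2}\Big\rceil,$$
where $C$ is a large absolute constant. Fix $\omega_0$ and let $H^+=\{h:\varphi(h)\ge\frac18\}$, so that $|H^+|\le8\ell$. Each of the following three events has probability at least $1-\eta$.

1. We have $|\hat\varphi(h)-\varphi(h)|\le\kappa$ for all $h$. This follows from $\mathbb E\sum_h(\hat\varphi(h)-\varphi(h))^2\le\ell/T$. On this event, both constructions use only members of $H^+$.
2. All distances $\nu(h\ne h')$ and $\nu(h\ne f)$, for $h,h'\in H^+$ and $f\in\mathcal H$, are estimated to within $\kappa$. This follows from Hoeffding's inequality, uniform convergence for the VC classes $\{h\triangle f:f\in\mathcal H\}$, and a union bound.
3. None of the numbers $\varphi(h)$, $\Delta(h)$ and $\nu(h\ne h')$, for $h,h'\in H^+$, is within $\kappa$ of the threshold it is compared with. There are at most $80\ell^2$ such numbers. Each threshold is uniform on an interval of length at least $\eta$, so the failure probability is at most $80\ell^2\cdot2\kappa/\eta=\eta$.

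When all three hold, every comparison has the same outcome in both constructions, and the procedure returns $\Lambda_\nu(\omega)$. It uses $T(n_1+1)\le(2n)^{b_0}$ points for some $b_0$ depending only on $d$ and $\eta$. ∎

## B Proofs from Section 5

**Proof of Lemma 11.** Take $\sigma$ and $K$ from Lemma 10. Let $\mathcal F_0$ be a $\sigma$-cover of $\mathcal F$ under $\lambda$ of size at most $\Pi(d,\sigma)$. For each $f_0\in\mathcal F_0$, the class
$$\mathcal G(f_0)=\{f\triangle f_0:f\in\mathcal F,\ \lambda(f\triangle f_0)\le\sigma\}$$
has VC dimension at most $d$. Call $i$ *exceptional* if $\mu_i(g)>\epsilon$ for some $g$ in one of these classes. By Lemma 10 there are at most $K_1q$ exceptional indices, where $K_1=K\,\Pi(d,\sigma)$. For every other $i$, the set $\mathcal F_0$ is an $\epsilon$-cover of $\mathcal F$ under $\mu_i$.

Split the exceptional indices into at most $\lceil K_1/\epsilon\rceil$ groups of size at most $\lceil\epsilon q\rceil$. If $i$ lies in the group $G$, then
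$$\mu_i\Big(\bigcup_{j\in G\setminus\{i\}}E_j\Big)\le\frac{\lceil\epsilon q\rceil-1}{q}\le\epsilon .$$
For each exceptional $i$, let $f_{i,1},\dots,f_{i,\Pi(d,\epsilon)}$ be an $\epsilon$-cover of $\mathcal F$ under $\mu_i$, with repetitions if needed. Define $h_{G,l}(x)=f_{i,l}(x)$ if $i$ is the only index of $G$ with $x\in E_i$, and $h_{G,l}(x)=0$ if there is no such unique index. Then $\mu_i(h_{G,l}\ne f_{i,l})\le\epsilon$ for every $i\in G$.

The list consisting of $\mathcal F_0$ and all the $h_{G,l}$ has the required property. Its length is at most $K'=\Pi(d,\sigma)+\lceil K_1/\epsilon\rceil\,\Pi(d,\epsilon)$, and we pad it to this length. ∎

**Proof of Lemma 12.** Put $r=2^d$. For each $i\in\mathbb F_q^2$, let $f_i$ be an independent uniformly random subset of $E_i$. Two distinct polynomials agree at fewer than $r$ abscissas, so they lie together in fewer than $r$ of the sets $f_i$.

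Say that a classifier $h$ *fits* $i$ if $\mu_i(h\ne f_i)\le\frac14$. For fixed $h$, these events are independent over $i$. By Hoeffding's inequality, each has probability at most $\exp(-q^{r-1}/8)$. The probability that some classifier on $\mathcal P_{q,r}$ fits at least $16q$ indices is therefore at most
$$2^{q^r}\,(q^2)^{16q}\,e^{-2q^r},$$
which is less than $1$ for $r\ge2$ and $q\ge128$. Fix sets $f_i$ for which no classifier does.

Let $\mathcal A$ be $(\alpha,0)$-private and $(\frac14,\frac12)$-accurate with $m$ samples. On data from $(\mu_i,f_i)$, its output fits $i$ with probability at least $\frac12$. By group privacy, its output on any one fixed dataset fits $i$ with probability at least $e^{-\alpha m}/2$. Summing over $i$ gives $q^2e^{-\alpha m}/2\le16q$, that is, $m\ge\ln(q/32)/\alpha$. ∎
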